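# Resilient Hubs and Spokes: The Edge Complexity of Learning Without a Single Point of Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many edges a *Hubs and Spokes Learning* (HSL) network needs in order to replace the server of Federated Learning (FL). Call a network *resilient* if, whichever spokes take part and whichever hubs an attacker removes, each removed hub costs at most one spoke. The remaining spokes must preserve their average and mix with consensus distance ratio $\beta$. For $n$ spokes and $1/n\le\beta\le1/2$, the smallest resilient HSL network has $\Theta(n(\log\log n+\beta^{-1/3}))$ edges. Without gossip between hubs, $\Omega(n(\log^2 n/\log\log n+\beta^{-1/2}))$ edges are necessary, and a peer-to-peer network must be complete.

We also determine the optimum, up to logarithmic factors, for every attack size and every $\beta\le 1/2$. For instance, $O(n)$ edges give exact averaging under any $n^{0.49}$ hub failures, whereas networks without hub gossip need $\Omega(n^{1.245})$. SGD on our networks has linear speedup in the number of participants. With $o(n\log\log n)$ edges, a comparatively small attack can isolate every member of some set of participants.

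## 1. Introduction

Collaborative learning systems must operate while devices are offline and aggregators are under attack. FL [1] averages any set of participants exactly with $2n$ edges, but stops when its server fails. Peer-to-Peer Learning (P2PL) [2, 3, 4] has no server, but relays information through peers who may be absent.

Sharma et al. [5] proposed HSL as a third design. Spokes push models to hubs, the hubs gossip, and the spokes pull the result. They measure cost by the total number of directed edges and quality by the consensus distance ratio (CDR). In their experiments, HSL matches P2PL with far fewer edges. Their theory gives upper bounds for one randomized protocol without failures, and they name partial participation and targeted attacks as future directions. This leaves a basic question open: *how many edges does it take to mix like FL when no hub is indispensable, and are three stages needed?*

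**Resilient HSL:** We answer this question for networks whose edges are fixed before the participants and the attack are chosen. Only the averaging weights may adapt. Our contributions are as follows.

1. **Optimal Networks:** We construct HSL networks that serve every set of participants under every attack of a given size. Their size is optimal up to a constant for unrestricted attacks with $\beta\ge1/n$, and up to logarithmic factors in all regimes.
2. **A Cube Law for Mixing:** Tolerating $f$ hub failures with $E$ edges forces $E^3=\Omega(n^2f\min\{1/\beta,f\})$, even under full participation.
3. **Separation of Architectures:** Hub gossip saves polynomial factors over every one-stage and two-stage design.
4. **A Threshold for Learning:** For three-stage training with memoryless hubs, $\Theta(n\log\log n)$ edges are necessary and sufficient to keep the error proportional to the number of failures per participant.

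## 2. Background and Related Work

There are $n\ge2$ spokes, and spoke $i$ holds an objective $F_i$. A set $S$ of *active* spokes wants to minimize
$$F_S(x)=\frac1{|S|}\sum_{i\in S}F_i(x).$$
Inactive spokes neither send nor relay. A round consists of a local gradient step followed by multiplication of the stacked models by a mixing matrix $W$.

The consensus distance (CD) is the mean squared distance of the models from their average. The CDR is its value after mixing divided by its value before. Let $J$ be the exact averaging matrix and $\|\cdot\|$ the spectral norm. For doubly stochastic $W$, the worst-case CDR is
$$\beta(W):=\|W-J\|^2 .$$
If such a $W$ carries no weight from one side of a nontrivial partition to the other, it is block diagonal and $\beta(W)=1$.

**Topologies for Decentralized Learning:** Epidemic Learning [4] attains expected CDR $O(n/E)$ with $E$ edges. EquiTopo [6] attains a CDR bounded away from one at low degree. Sharma et al. [5] bound the expected CDR of HSL by a product of three stage ratios. These guarantees do not cover adversarial participation or hub failures.

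**Superconcentrators:** A superconcentrator joins any $k$ inputs to any $k$ outputs by $k$ vertex-disjoint paths. Its optimal size is $\Theta(n\log^2n/\log\log n)$ at depth two [7] and $\Theta(n\log\log n)$ at depth three [8]. See [9, 10] for other depths and [11] for unbalanced versions.

This is the closest earlier work. We borrow from it the doubly exponential sequence of scales, the use of sparse outer layers around a denser middle layer, and the degree-window argument of Lemma A.7. Disjoint paths alone do not provide a small CDR. The new parts here are the dependence on $\beta$ and the construction of a doubly stochastic, optimally contracting matrix for every participant set.

**Other Approaches:** Gradient coding [12, 13] tolerates failed workers but relies on a reliable master. Giving up a number of nodes proportional to the number of faults goes back to almost-everywhere agreement [14], and also appears in reliable spanners [15]. Our pruning step follows the idea of Upfal's expander pruning [16].

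## 3. Resilient Hubs and Spokes Learning

A *network* is a directed graph on the $n$ spokes and any finite number of hubs. A *$d$-route* is a directed path between two distinct spokes that has at most $d$ edges and only hubs in its interior. Thus $d=1$ is P2PL, $d=2$ is multi-server FL without server gossip, and $d=3$ is HSL. Given a set $Z$ of failed hubs, a route is *live* if it avoids $Z$.

**Definition 3.1.** A network is *$(f,\beta)$-resilient with $d$ stages* if, for every $S\subseteq[n]$ and every $Z$ with $|Z|\le f$, there are a *core* $S^\circ\subseteq S$ and a doubly stochastic matrix $W$ on $S^\circ$ such that:

- $|S\setminus S^\circ|\le|Z|$;
- $\beta(W)\le\beta$;
- for $i\ne j$, $W_{ji}>0$ only if there is a live $d$-route from $i$ to $j$.

An empty core needs no matrix. Let $E_d(n,f,\beta)$ be the least number of edges of such a network.

The case $f=n$ covers all attacks. The definition does not limit what an edge carries, which strengthens the lower bounds. Our constructions have the strict *HSL form* $W=W_{sh}W_{hh}W_{hs}$. The three factors are row-stochastic and supported on live edges, except that a hub may keep its own value. Each edge therefore carries one model.

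**Wiring:** Fix $\eta\in(0,1/6]$, and put $\alpha=\eta/12$ and $q=\lceil6/\alpha\rceil$. One hub is linked in both directions to all spokes, and is used when $Z=\emptyset$. The other hubs form disjoint *tiers*. A tier of integer *scale* $k\in[1,n]$ has parameters
$$\rho=\lceil2(n/k)^\alpha\rceil,\qquad K=128\rho^2,\qquad m=Kk=O(n).$$
It contains $m$ hubs and serves attacks with $k\le|Z|<\rho k$. The first scale is $1$, the scale after $k$ is $\rho k$, and we keep all scales up to $f$.

Each spoke has a *list* of $q$ hubs in the tier, with repetitions allowed (Lemma A.1). Let $M_{iu}$ count the occurrences of hub $u$ on the list of spoke $i$.

For $\lambda\in(0,1]$, a *$\lambda$-system* consists of $m$ *committees* of hubs. Every hub and every committee has $r=\lceil512K^2/\lambda\rceil$ seats, and $N_{u\omega}$ counts the seats of hub $u$ in committee $\omega$ (Lemma A.2). Committees are not nodes of the network.

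A tier has a $\lambda_1$-system and a $\lambda_2$-system. Each spoke is linked to every hub that shares a committee of the first system with a hub on its list. Two hubs are linked if they share a committee of the second system. All links go both ways. The first system may be omitted, in which case each spoke is linked only to its list.

**Pruning:** Let $s=|S|$. If $s\le|Z|$, the empty core suffices. Otherwise use the tier that serves $|Z|$. Let $Y_0$ consist of its failed hubs and its *overloaded* hubs, those with $\sum_{i\in S}M_{iu}>qs/k$. For a set $Y\supseteq Y_0$ of retired hubs, define the following.

- $S(Y)$ is the set of active spokes with fewer than $q/2$ list entries in $Y$.
- $w_u=\sum_{i\in S(Y)}M_{iu}$ for $u\notin Y$, and $w_u=0$ for $u\in Y$.
- A committee $\omega$ is *light* if $\sum_uN_{u\omega}w_u<rqs/(8m)$.
- A hub is *weak* if, in some system, at least half of its seats are in light committees.

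Starting from $Y_0$, repeatedly replace $Y$ by the union of $Y_0$ and the weak hubs, until $Y$ stops changing. The core is $S^\circ=S(Y)$.

**Training:** For $i\in S^\circ$ and $u\notin Y$, put
$$P_{iu}=\frac{M_{iu}}{\sum_{v\notin Y}M_{iv}},\qquad \mu_u=\sum_{i\in S^\circ}P_{iu}.$$
Only hubs with $\mu_u>0$ are used. In each system, discard the light committees, let $r_u$ be the number of seats that hub $u$ retains, and put
$$Q_{u\omega}=\frac{N_{u\omega}}{r_u},\qquad \nu_\omega=\sum_u\mu_uQ_{u\omega},\qquad B=QD_\nu^{-1}Q^\top D_\mu .$$
Here $D_v$ is the diagonal matrix of a vector $v$. Call the two resulting matrices $B_1$ and $B_2$, with $B_1=I$ if the first system is omitted. Averaging within committees preserves the $\mu$-weighted mean for *every* load vector $\mu$, so the loads never need to be equalized.

A communication round has three steps:

1. **Spoke-to-Hub Push:** $W_{hs}=B_1D_\mu^{-1}P^\top$.
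2. **Hub-to-Hub Gossip:** $W_{hh}=B_2$.
3. **Hub-to-Spoke Pull:** $W_{sh}=PB_1$.

For $\beta<1/f$, we instead use the exact tiers of Lemma A.5.

> **Algorithm 1: Resilient HSL**
>
> **Input:** $S$, $Z$, step size $\gamma$, number of rounds $T$, initial model $x_0$.
>
> **Initialize:** compute $S^\circ$ and the three matrices. Set $x_0^{(i)}=x_0$ for $i\in S^\circ$.
>
> **For** $t=0,\dots,T-1$:
> 1. Each core spoke computes a stochastic gradient $g_t^{(i)}$ and sets $x^{(i)}_{t+1/4}=x_t^{(i)}-\gamma g_t^{(i)}$.
> 2. Push: $X_{t+2/4}=W_{hs}X_{t+1/4}$.
> 3. Gossip: $X_{t+3/4}=W_{hh}X_{t+2/4}$.
> 4. Pull: $X_{t+1}=W_{sh}X_{t+3/4}$.

## 4. Theoretical Analysis

### 4.1 Edge Complexity of HSL

Throughout, $1\le f\le n$ is an integer and $0\le\beta\le1/2$. Define
$$\Lambda=1+\ln\frac{\ln 2n}{\ln(2n/f)},\qquad b=\min\{1/\beta,f\},\qquad G=(n^2fb)^{1/3}.$$

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for every $\eta\in(0,1/6]$,*
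$$c\,(n\Lambda+G)\;\le\;E_3(n,f,\beta)\;\le\;C\eta^{-2}\bigl(n\Lambda+\ell\,(n/f)^\eta\,G\bigr),$$
*where $\ell=1$ if $\beta\ge1/f$ and $\ell=\ln 2n$ otherwise. The upper bound is attained by symmetric matrices in HSL form.*

Taking $\eta=1/(6\log_2(2n/f))$ shows that the bounds always agree within a factor $O(\ell\log^2(2n/f))$. They agree within a constant in the following cases, where $\delta\in(0,1/2)$ is fixed, $\eta=\delta/3$, and $n$ is large.

- **All attacks.** For $1/n\le\beta\le1/2$,
$$E_3(n,n,\beta)=\Theta\bigl(n(\log\log n+\beta^{-1/3})\bigr).$$
- **Exact averaging at the cost of FL.** For $f\le n^{1/2-\delta}$, we have $E_3(n,f,0)=\Theta(n)$. Conversely, exact averaging with $O(n)$ edges forces $f=O(\sqrt n)$.
- **Larger attacks at the cost of FL.** For $\sqrt n\le f\le n^{1-\delta}$, $\Theta(n)$ edges achieve $\beta=(f/n)^{1-\delta}$. Conversely, if $f/\sqrt n\to\infty$, then $O(n)$ edges force $\beta=\Omega(f/n)$.

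Fewer stages cannot match these bounds.

**Theorem 4.2.** *We have $E_1(n,f,\beta)=n(n-1)$ and $E_2(n,f,\beta)=\Omega(n\sqrt b)$. Moreover, $E_2(n,n,\beta)=\Omega(n\log^2n/\log\log n)$.*

The last bound follows by a reduction to [7].

### 4.2 Convergence of Resilient HSL

We use the assumptions of [5], applied to the active spokes. The sets $S$ and $Z$ are arbitrary and stay fixed during training. Let $\Delta_0=F_S(x_0)-\inf F_S$.

**Assumption 4.3 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.4 (Bounded Stochastic Noise).** Given the past, the stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 4.5 (Bounded Heterogeneity).** For all $x$, $\frac1{|S|}\sum_{i\in S}\|\nabla F_i(x)-\nabla F_S(x)\|^2\le\mathcal H^2$.

**Theorem 4.6.** *Run Algorithm 1 on the network of Theorem 4.1, with $|Z|\le\min\{f,|S|/2\}$. For a suitable step size,*
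$$\frac1{|S^\circ|T}\sum_{t<T}\sum_{i\in S^\circ}\mathbb E\|\nabla F_S(x_t^{(i)})\|^2
=O\!\left(\sqrt{\frac{L\Delta_0\sigma^2}{|S|T}}+\sqrt[3]{\frac{\beta L^2\Delta_0^2(\sigma^2+\mathcal H^2)}{T^2}}+\frac{L\Delta_0}{T}+\frac{|Z|}{|S|}\mathcal H^2\right).$$

Unlike the bound in [5], the $T^{-1/2}$ term contains no heterogeneity, because mixing preserves the average exactly. With $\beta=1/2$ and $\eta=1/6$, the network has $O(n\Lambda)$ edges. An error floor of this form is impossible with a small constant fraction of that budget.

**Theorem 4.7.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Every network with at most $c_\delta n\Lambda$ edges admits sets $S,Z$ with $|Z|\le\min\{f,\delta|S|\}$, and a distribution over noiseless quadratic problems satisfying Assumptions 4.3–4.5 with $\Delta_0\le2\mathcal H^2/L$, such that*
$$\mathbb E\|\nabla F_S(x_t^{(i)})\|^2\ge\mathcal H^2/8\qquad\text{for all }i\in S\text{ and all }t .$$
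*This holds for every three-stage algorithm whose hubs keep no state between rounds, with arbitrary messages and local computation.*

## 5. Evaluation

Our evaluation is analytical. The table compares the edge budgets given by Theorems 4.1 and 4.2.

| Requirement | P2PL | Hubs without gossip | HSL |
|---|---|---|---|
| $\beta=0$, $f=\lfloor n^{0.49}\rfloor$ | $n(n-1)$ | $\Omega(n^{1.245})$ | $\Theta(n)$ |
| $\beta=1/2$, all attacks | $n(n-1)$ | $\Omega(n\log^2n/\log\log n)$ | $\Theta(n\log\log n)$ |
| $\beta=1/n$, all attacks | $n(n-1)$ | $\Omega(n^{3/2})$ | $\Theta(n^{4/3})$ |
| $\beta=0$, all attacks | $n(n-1)$ | $\Omega(n^{3/2})$ | $\Omega(n^{4/3})$ and $O(n^{4/3}\log n)$ |

**Full Participation:** In the first, third and fourth rows, the lower bounds keep their order even if only $S=[n]$ must be served (Lemma A.6 and Remark C.1). These polynomial separations therefore do not depend on unusual participation patterns.

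## 6. Discussion

The advantage that Sharma et al. observed for HSL has a counterpart in worst-case theory. Under unrestricted attacks, the number of edges per spoke grows at least as $\beta^{-1}$ with one stage and as $\beta^{-1/2}$ with two, for $\beta\ge1/n$. With three stages, $\beta^{-1/3}$ is the optimal order, apart from an unavoidable additive $\log\log n$.

The results have limits. Logarithmic gaps remain in some regimes of Theorem 4.1, and for two stages we prove only lower bounds. Failures are crashes, and the weights are computed with knowledge of $S$ and $Z$. We count provisioned edges, so protocols that open new links after seeing an attack are outside the model. Hubs with memory can use longer routes over several rounds, which Theorem 4.7 does not cover. Finally, the constants are large, and we make no claim about networks of a few hundred spokes.

## A. Useful Lemmas

In Lemmas A.1 and A.3–A.5, the parameters $k,\rho,K,q$ are those of one tier. Degrees count both incoming and outgoing edges.

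**Lemma A.1 (Lists).** For any $m\ge Kk$ hubs, lists of length $q$ exist with the following property. For every set $Y$ of at most $8\rho k$ hubs, at most $|Y|/8$ spokes have $q/2$ or more list entries in $Y$.

**Lemma A.2 (Committees; Marcus, Spielman and Srivastava [17]).** For all $m\ge1$ and $r\ge3$, there is a nonnegative integer $m\times m$ matrix $N$ with all row and column sums equal to $r$ and $\|N-\frac rm\mathbf 1\mathbf 1^\top\|\le2\sqrt{r-1}$.

**Lemma A.3 (Pruning).** If $k\le|Z|<\rho k$ and $s>|Z|$, pruning terminates with $|S\setminus S^\circ|\le|Z|/2$, and no hub outside $Y$ is weak.

**Lemma A.4 (Mixing in one tier).** Under the same conditions, $W=W_{sh}W_{hh}W_{hs}$ is symmetric, doubly stochastic and in HSL form. It satisfies $\beta(W)\le\lambda_1^4\lambda_2^2$, with $\lambda_1=1$ if the first system is omitted.

**Lemma A.5 (Exact tiers).** There is a tier with $O(q(n+K(nk)^{2/3}\ln2n))$ edges such that, for every $S$ and every $|Z|<\rho k$, the matrix $J$ is realized in HSL form on a core with $|S\setminus S^\circ|\le|Z|$.

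**Lemma A.6 (Cost of mixing).** Let $d\in\{2,3\}$. If a network with $E$ edges satisfies Definition 3.1 for the single active set $S=[n]$, then $E^d=\Omega(n^2f^{d-2}b)$.

**Lemma A.7 (Isolation).** For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that every network with at most $c_\delta n\Lambda$ edges has sets $S,Z$ with $|S|\ge2$, $|Z|\le\min\{f,\delta|S|\}$, and no live 3-route between spokes of $S$.

## B. Proofs of the Theorems

### B.1 Proof of Theorem 4.1

**Lower bound.** Lemma A.6 gives $E_3=\Omega(G)$. Suppose a resilient network had at most $c_{1/4}n\Lambda$ edges, and take $S,Z$ from Lemma A.7. The core has at least $3|S|/4>1$ spokes and no live routes. Hence $W=I$ and $\beta(W)=1$, a contradiction.

**Number of tiers.** Consecutive scales $k$ and $k'=\rho k$ satisfy $k'\ge2k$ and
$$\ln(2n/k')\le(1-\alpha)\ln(n/k)\le(1-\alpha)\ln(2n/k).$$
Every retained scale has $\ln(2n/k)\ge\ln(2n/f)$, so there are at most $\Lambda/\alpha$ tiers. Every attack size in $[1,f]$ is served by one of them.

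**Cost of a tier when $\beta\ge1/f$.** Put $G_k=(n^2k/\beta)^{1/3}$. In a $\lambda$-system, a hub shares committees with at most $r^2=O(K^4\lambda^{-2})$ hubs.

If $K^5k/\beta\le n$, omit the first system and take $\lambda_2=\sqrt\beta$. The tier has $2nq+O(K^5k/\beta)=O(qn)$ edges.

Otherwise $n^3<K^5G_k^3$, so $n\le K^2G_k$. Take
$$\lambda_1^{-2}=\max\{1,G_k/n\},\qquad\lambda_2^{-2}=G_k/k\ge1 .$$
Then $\lambda_1^4\lambda_2^2\le n^2k/G_k^3=\beta$, and the number of edges is
$$O\bigl(qK^4\max\{n,G_k\}+K^5G_k\bigr)=O(qK^6G_k).$$
In both cases, Lemmas A.3 and A.4 supply the core and the matrix.

**Total cost.** We have $q=O(1/\eta)$ and $K^6=O((n/k)^\eta)$. The scales at least double and $1/3-\eta\ge1/6$. The sum of $(n/k)^\eta G_k$ over the tiers is therefore $O((n/f)^\eta G)$. The terms $O(qn)$ and the initial star contribute $O(\eta^{-2}n\Lambda)$.

When $\beta<1/f$, we have $G=(nf)^{2/3}$. Use Lemma A.5 at every scale and sum in the same way. ∎

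### B.2 Proof of Theorem 4.2

For one stage, take $S=\{i,j\}$ and $Z=\emptyset$. Both edges between $i$ and $j$ are needed, and the complete graph realizes $J$ on every $S$. The bound $E_2=\Omega(n\sqrt b)$ is Lemma A.6.

Now let $f=n$. Choose disjoint sets of $\lfloor n/2\rfloor$ input spokes and $\lfloor n/2\rfloor$ output spokes. Keep only the input-to-hub, hub-to-output and input-to-output edges.

Let $A$ be a set of $k$ inputs and $A'$ a set of $k$ outputs. Suppose fewer than $k$ vertices meet all paths from $A$ to $A'$. Let $Z$ be the hubs among these vertices, and obtain $S$ from $A\cup A'$ by deleting the others. Both $S\cap A$ and $S\cap A'$ have more than $|Z|$ spokes, so the core meets both. No live 2-route leads from the first to the second, so $\beta(W)=1$, a contradiction.

By Menger's theorem, $k$ vertex-disjoint paths join $A$ to $A'$. Subdividing the direct edges gives a depth-two superconcentrator with at most twice as many edges as the network. By [7], every depth-two superconcentrator with $n'$ inputs and $n'$ outputs has $\Omega(n'\log^2n'/\log\log n')$ edges. ∎

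### B.3 Proof of Theorem 4.6

We follow the standard analysis of decentralized SGD [2, 3], adding the bias from lost spokes. Let $s=|S|$, so that $|S^\circ|\ge s/2$.

The deviations $\nabla F_i-\nabla F_S$ have mean square at most $2\mathcal H^2$ over the core. They sum to zero over $S$, so Cauchy–Schwarz on $S\setminus S^\circ$ gives
$$\|\nabla F_{S^\circ}-\nabla F_S\|^2\le4|Z|\mathcal H^2/s .$$

Let $\bar x_t$ be the core average, let $e_t$ be the expected CD, and assume $\gamma\le1/(20L)$. The CD after the local step is at most the mean squared distance to $\bar x_t-\gamma\nabla F_S(\bar x_t)$. Young's inequality and $\beta\le1/2$ give
$$e_{t+1}\le\beta\Bigl(\tfrac54(1+\gamma L)^2e_t+10\gamma^2\mathcal H^2+\gamma^2\sigma^2\Bigr)\le\tfrac34e_t+10\beta\gamma^2(\sigma^2+\mathcal H^2).$$
Since $e_0=0$, we obtain $e_t\le40\beta\gamma^2(\sigma^2+\mathcal H^2)$.

Let $v_t$ be the core average of $\nabla F_i(x_t^{(i)})$. Mixing preserves the average, so smoothness gives
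$$\mathbb EF_S(\bar x_{t+1})\le\mathbb EF_S(\bar x_t)-\frac\gamma2\mathbb E\|\nabla F_S(\bar x_t)\|^2+\frac\gamma2\mathbb E\|v_t-\nabla F_S(\bar x_t)\|^2+\frac{L\gamma^2\sigma^2}{s}.$$
Here $\mathbb E\|v_t-\nabla F_S(\bar x_t)\|^2\le2L^2e_t+8|Z|\mathcal H^2/s$. Also, the core average of $\mathbb E\|\nabla F_S(x_t^{(i)})\|^2$ is at most $2\mathbb E\|\nabla F_S(\bar x_t)\|^2+2L^2e_t$.

Summing over $t$ bounds the left side of the theorem by
$$\frac{4\Delta_0}{\gamma T}+\frac{4L\gamma\sigma^2}{s}+240\beta L^2\gamma^2(\sigma^2+\mathcal H^2)+\frac{16|Z|\mathcal H^2}{s}.$$
It remains to take
$$\gamma=\min\left\{\frac1{20L},\ \sqrt{\frac{s\Delta_0}{L\sigma^2T}},\ \sqrt[3]{\frac{\Delta_0}{\beta L^2(\sigma^2+\mathcal H^2)T}}\right\},$$
omitting any term whose denominator is zero. ∎

### B.4 Proof of Theorem 4.7

Take $S,Z$ from Lemma A.7. Since hubs keep no state, information can pass between active spokes only along live 3-routes, and there are none. Each spoke's iterates thus depend only on its own objective and the algorithm's randomness.

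In one dimension, let $x_0=0$ and
$$F_i(x)=\tfrac L2(x-a_i/L)^2,\qquad a_i=\theta+\xi_i,$$
where $\theta$ and the $\xi_i$ are independent and uniform on $\{\pm\mathcal H\}$. The assumptions hold, $\nabla F_S(x)=Lx-\bar a$, and $\Delta_0=\bar a^2/(2L)\le2\mathcal H^2/L$.

With probability $1/2$, we have $a_i=0$. Given this event, $\theta$ is still uniform and
$$\bar a=\frac{|S|-1}{|S|}\,\theta+\frac1{|S|}\sum_{j\in S\setminus\{i\}}\xi_j$$
has variance at least $\mathcal H^2/4$. The iterate of spoke $i$ is conditionally independent of $\bar a$, which proves the bound. ∎

## C. Additional Results and Remarks

**Remark C.1 (P2PL with full participation).** A one-stage matrix on all $n$ spokes has at most $n+E$ nonzero entries, and they sum to $n$. Hence
$$\frac{n^2}{n+E}\le\|W\|_F^2\le1+n\beta .$$
Since also $E\ge n$ (see Section D.5), we get $E=\Omega(n\min\{n,1/\beta\})$.

**Remark C.2 (Random weights do not help).** Fix a network and a core. Suppose a random row-stochastic $W$, supported on live routes, preserves the average in expectation and has expected CDR at most $\beta$ on every input. Then $\mathbb EW$ is doubly stochastic, and convexity of the CD gives $\beta(\mathbb EW)\le\beta$. Our lower bounds therefore also cover protocols that sample their links from a fixed wiring.

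## D. Proof of Lemmas

### D.1 Proof of Lemma A.1

Choose all list entries independently and uniformly. The claim is trivial for $Y=\emptyset$. Fix a size $1\le y\le8\rho k$, and put $x=y/m\le1/(16\rho)$ and $t=\lfloor y/8\rfloor+1>y/8$.

A given spoke has at least $q/2$ entries in a given $y$-set with probability at most $2^qx^{q/2}\le x^{q/4}$. Since $n/m\le n/k\le\rho^{1/\alpha}\le x^{-1/\alpha}$,
$$\binom my\le(e/x)^y\le x^{-16t},\qquad\binom nt\le\Bigl(\frac{8en}{xm}\Bigr)^t\le x^{-(3+1/\alpha)t}.$$
As $\alpha\le1/72$, we have $q/4\ge27+1/\alpha$. The probability that some $y$-set violates the claim is therefore at most
$$x^{(q/4-19-1/\alpha)t}\le x^{8t}\le16^{-y}.$$
These bounds sum to less than one. ∎

### D.2 Proof of Lemma A.3

Fewer than $k$ hubs are overloaded, so $|Y_0|\le|Z|+k$. Suppose $Y\supseteq Y_0$ and $|Y|\le|Z|+3k\le4|Z|$. Lemma A.1 gives $|S\setminus S(Y)|\le|Z|/2\le s/2$. Every spoke of $S(Y)$ has more than $q/2$ entries outside $Y$, and no hub outside $Y$ is overloaded. Thus
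$$qs/4\le\|w\|_1\le qs,\qquad\|w\|_2^2\le q^2s^2/k .$$

Fix one system. At a light committee, $N^\top w$ differs from $\frac rm\|w\|_1$ by more than $rqs/(8m)$. By Lemma A.2, the number of light committees is at most
$$\frac{4r\,q^2s^2/k}{(rqs/(8m))^2}=\frac{256K^2k}{r}\le\frac k2 .$$
They contain at most $rk/2$ seats, so they make at most $k$ hubs weak. With at most two systems, the next set $Y$ again has size at most $|Z|+3k$.

Enlarging $Y$ can only decrease $w$, and hence can only enlarge the set of weak hubs. The iteration is therefore increasing and reaches a fixed point within the size bound. That fixed point contains all weak hubs. ∎

### D.3 Proof of Lemma A.4

The denominator of $P_{iu}$ lies in $(q/2,q]$, so
$$w_u/q\le\mu_u\le2w_u/q\le2s/k.$$
Fix a $\lambda$-system. Used hubs are not weak, so $r/2<r_u\le r$. Retained committees are not light, so
$$\nu_\omega\ge\frac1{qr}\sum_uN_{u\omega}w_u\ge\frac s{8m}.$$

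The matrices $P$, $D_\mu^{-1}P^\top$, $Q$ and $D_\nu^{-1}Q^\top D_\mu$ are row-stochastic. Hence so are $B$ and the three stage matrices. An entry $B_{uv}$ is positive only if $u$ and $v$ share a committee. Used hubs have not failed, so the stage matrices are supported on live edges.

Put $V=D_\mu^{1/2}QD_\nu^{-1/2}$ and
$$\tilde B=D_\mu^{1/2}BD_\mu^{-1/2}=VV^\top.$$
The matrix $V$ is a submatrix of $N$, with row $u$ scaled by $\sqrt{\mu_u}/r_u$ and column $\omega$ scaled by $\nu_\omega^{-1/2}$. By Lemma A.2, it differs from a rank-one matrix by a matrix of norm at most
$$\frac2r\sqrt{\frac{2s}k}\cdot2\sqrt r\cdot\sqrt{\frac{8m}s}=16\sqrt{K/r}.$$
So all eigenvalues of $\tilde B$ except the largest lie in $[0,256K/r]\subseteq[0,\lambda/2]$. The vector $\sqrt\mu$ is an eigenvector with eigenvalue one. If $\Pi$ is the orthogonal projector onto it, then $\|\tilde B-\Pi\|\le\lambda$. This also holds for an omitted system, with $\lambda=1$.

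Put $\tilde P=PD_\mu^{-1/2}$. The matrix $\tilde P\tilde P^\top$ is symmetric and stochastic, so $\|\tilde P\|=1$. Moreover, $\tilde P\Pi\tilde P^\top=J$, because $\tilde P\sqrt\mu=\mathbf 1$ and $\sum_u\mu_u=|S^\circ|$.

Now $W=\tilde P\tilde B_1\tilde B_2\tilde B_1\tilde P^\top$ is symmetric and row-stochastic, and
$$W-J=\tilde P(\tilde B_1-\Pi)(\tilde B_2-\Pi)(\tilde B_1-\Pi)\tilde P^\top .$$
Its norm is at most $\lambda_1^2\lambda_2$. ∎

### D.4 Proof of Lemma A.5

We may assume that $Z$ lies inside the tier. We will specify a set $Y$ of at most $8|Z|$ hubs. The core consists of the active spokes whose lists are not contained in $Y$, so Lemma A.1 bounds the loss by $|Z|$. Each core spoke chooses a *home* on its list outside $Y$.

**Small tiers.** If $(Kk)^2\le n$, link each spoke to its list and link all $Kk$ hubs to each other. This takes at most $2nq+n$ edges. Put $Y=Z$. Each home averages its spokes, the homes combine these averages in proportion to their spoke counts, and each spoke reads its home.

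**Wiring of large tiers.** Otherwise put $g=\lceil((Kk)^2/n)^{1/3}\rceil$ and $h=\lceil Kk/g^2\rceil$. Use $m=g^2h\ge Kk$ hubs, arranged in $g$ *districts*, each made of $h$ *blocks* of $g$ hubs. Since $Kk=O(n)$, we have $g^2=O(Kk)$ and $m=O(Kk)$.

Call blocks and districts *groups*. There are at most $2m$ groups. Every hub picks $a=\lceil\log_2(8m^3)\rceil$ independent uniform *contacts* in every group. For a set $U$ of hubs:

- a group is *$U$-bad* if at least half of it lies in $U$;
- a hub is *$U$-cut* if all its contacts in some group that is not $U$-bad lie in $U$.

For fixed $U$, hubs are $U$-cut independently, each with probability at most $2m2^{-a}$. The probability that some nonempty $U$ has $|U|$ or more cut hubs is at most
$$\sum_{y\ge1}m^{2y}(2m2^{-a})^y\le\sum_{y\ge1}4^{-y}<1.$$
Fix contacts for which at most $|U|$ hubs are $U$-cut, for every $U$.

A spoke sends to the whole block of every hub on its list. A hub receives from its contacts in each block of its own district. A spoke receives from the contacts that its listed hubs have in each district. The number of edges is at most
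$$nqg+mha+nqga=O\bigl(q(nKk)^{2/3}\ln2n\bigr).$$

**Weights.** Let $Z'$ consist of $Z$ and the $Z$-cut hubs, so that $|Z'|\le2|Z|$. Let $Y$ be the union of the $Z$-bad blocks, the $Z'$-bad districts and the $Z'$-cut hubs. Then
$$|Y|\le2|Z|+4|Z|+2|Z|=8|Z|.$$
Call a group *occupied* if it contains a home. Occupied blocks are not $Z$-bad, and occupied districts are not $Z'$-bad.

In the push, each live hub of an occupied block averages the spokes whose homes are in that block.

In the gossip, each hub outside $Z'$ in an occupied district has a live contact in every occupied block of that district. Weighting one such contact per block by the block's spoke count gives the district average.

In the pull, each home has a contact outside $Z'$ in every occupied district, because homes are not $Z'$-cut. Weighting these contacts by the districts' spoke counts gives every core spoke the exact average. ∎

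### D.5 Proof of Lemma A.6

Taking $Z=\emptyset$ shows that every spoke has an incoming edge, since otherwise $\beta(W)=1$. Thus $E\ge n$.

Put $f'=\min\{f,\lfloor n/2\rfloor\}\ge f/3$. Let $Z$ be the $f'$ hubs of largest degree, or all hubs if there are fewer. Every live hub has degree at most $D:=2E/f'$, and $1\le D\le6E/f$. The core has size $s^\circ\ge n/2$.

For a live hub $u$, let $O_u$ be its out-neighbors in the core. Let $I_u$ be the core spokes that reach $u$ in at most $d-1$ edges through live hubs. Then
$$|O_u|\le\deg u,\qquad |I_u|\le D^{d-2}\deg u.$$
Let $A_{ji}$ indicate a direct edge from $i$ to $j$ in the core, and define
$$\Gamma=I+A+\sum_{u\notin Z}\mathbf 1_{O_u}\mathbf 1_{I_u}^\top .$$
This matrix is nonnegative and is at least one on the support of $W$. Hence $\langle W,\Gamma\rangle\ge s^\circ$.

The degrees sum to at most $2E$. So the entries of $\Gamma$ sum to at most $4ED^{d-1}$, and its nuclear norm satisfies
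$$\|\Gamma\|_*\le n+E+\sum_{u\notin Z}\sqrt{|O_u||I_u|}\le4ED^{(d-2)/2}.$$
Duality of the spectral and nuclear norms gives
$$s^\circ\le\langle J,\Gamma\rangle+\langle W-J,\Gamma\rangle\le\frac{4ED^{d-1}}{s^\circ}+4\sqrt\beta\,ED^{(d-2)/2}.$$
One of the two terms is at least $s^\circ/2$. Therefore
$$ED^{d-1}\ge n^2/32\qquad\text{or}\qquad\beta E^2D^{d-2}\ge n^2/256 .$$
Since $D\le6E/f$, either $E^d=\Omega(n^2f^{d-1})$ or $E^d=\Omega(n^2f^{d-2}/\beta)$. ∎

### D.6 Proof of Lemma A.7

Let $E\le c_\delta n\Lambda$, with $c_\delta\le\delta/100$. If $E\le n/4$, two spokes have no edges, and we take them as $S$ with $Z=\emptyset$. Otherwise $\Lambda>1/(4c_\delta)$. By decreasing $c_\delta$, we may assume that $\Lambda$ is as large as needed. Since $e^\Lambda\le e\log_2 2n$, the same is true of $n$.

Put $p_0=\min\{f/n,(\ln n)^{-2}\}$ and $p_j=p_0^{8^j}$. For large $\Lambda$,
$$\frac{\ln n}{2\ln(1/p_0)}\ge\min\Bigl\{\frac{e^{\Lambda-1}}4,\ \frac{\ln n}{4\ln\ln n}\Bigr\}\ge e^{\Lambda/2}.$$
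So at least $\Lambda/5$ indices satisfy $p_j\ge n^{-1/2}$. Their degree windows $(p_j^{-1/4},p_j^{-2}]$ are disjoint. For one of them, say $p=p_j$, the hubs in the window have total degree at most $10E/\Lambda\le10c_\delta n$.

Put $k=pn$, so that $\sqrt n\le k\le f$. Include each spoke in $S_0$ independently with probability $p$. Let $Z$ consist of all hubs of degree above $p^{-2}$ and all window hubs adjacent to $S_0$. For large $n$,
$$\mathbb E|Z|\le2Ep^2+10c_\delta np\le(2\Lambda p+\delta/10)k\le\delta k/8 .$$

Every hub on a 3-route is adjacent to one of its endpoints. A live 3-route between spokes of $S_0$ therefore uses only hubs of degree at most $p^{-1/4}$. The network has at most $3Ep^{-1/2}$ routes of this kind. The expected number with both endpoints in $S_0$ is at most
$$3Ep^{3/2}\le3\Lambda k/\ln n=o(k).$$

By Chebyshev's and Markov's inequalities, with positive probability $|S_0|\ge3k/4$, $|Z|\le\delta k/2$, and at most $k/4$ live routes join spokes of $S_0$. Delete one endpoint of each such route to obtain $S$. Then $|S|\ge k/2\ge2$ and $|Z|\le\min\{f,\delta|S|\}$, and no live 3-route joins two spokes of $S$. ∎
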